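# Coupling Exact Line Search with Fast Exterior Penalization for Strongly Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the diagonal gradient scheme, which takes one gradient step on $\Phi+\beta_n\Psi$ at iteration $n$, when the step size comes from an exact line search. Both functions are convex with Lipschitz gradients on a Hilbert space, $\Phi$ is strongly convex, and $\Psi$ grows quadratically away from a feasible set with nonempty interior. We replace the usual condition $\sum 1/\beta_n=\infty$ by the requirement that $\beta_n\to\infty$ and $\beta_{n+1}/\beta_n$ decrease to $1$. The iterates then converge strongly. Their limit is the solution, unless it is a boundary point where a local interior ball condition fails or where $\nabla\Phi$ is tangent to the boundary. Both exceptions occur. Neither occurs for the quadratic penalization of one linear inequality, or for the projection onto a set satisfying the ball condition everywhere. In these two cases, if $\nabla\Phi$ does not vanish at the solution, $\beta_n=n^q$ gives an objective error $O(1/n)$ and an infeasibility $o(n^{-q/2})$ for every $q\ge2$.

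**Keywords** Convex optimization · Exterior penalization · Exact line search · Slow control

## 1 Introduction

This paper deals with the *diagonal gradient scheme*
$$x^{n+1}=x^n-\lambda_n\nabla(\Phi+\beta_n\Psi)(x^n),$$
which Peypouquet [1] derived from the dynamics of [2] in order to minimize $\Phi$ over $C=\operatorname{argmin}(\Psi)$. The convergence theorem of [1] uses nonsummable step sizes of order $1/\beta_n$. It therefore requires the *slow control* condition
$$\sum_{n\ge1}1/\beta_n=\infty.$$
As a heuristic, [1, Sect. 3.2] also suggests choosing $\lambda_n$ by exact minimization. We ask how fast the penalization parameter may grow under that rule.

Steepest descent on an ill-conditioned function settles into a zigzag of short steps [3, 4], so one expects slow control to remain necessary. For strongly convex $\Phi$ and penalties with quadratic growth, we show that this depends on the geometry of $C$. Even with $\beta_n=\exp(\sqrt n)$, the iterates cannot stop at a non-optimal point where the boundary is regular and $\nabla\Phi$ is transversal to it. The reason is that each increase of $\beta_n$ turns the zigzag slightly, always in the same sense, whereas an exterior penalty allows only a limited range of zigzag directions.

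Slow control is assumed for the proximal method of [5], and also in [6, 7], where the steps come from Armijo or adaptive searches. Nesterov's momentum extends the admissible range to $\beta_n\sim n^q$ with $q\le2$ [8, 9]. Under growth conditions, the bounds of [9] on the objective error are $o(n^{q-1})$ without momentum and $o(n^{q-2})$ with it, so they deteriorate as $q$ approaches $1$ or $2$. The method of [10] avoids slow control by working on the dual problem. These works cover more general problems than ours. On our class, the primal method without momentum admits every exponent $q$, and its bound on the objective error keeps the same order for all $q\ge2$. We know of no earlier result of this kind. The idea that disturbing the zigzag helps steepest descent is known [11, 12], but there it is done by modifying the step sizes.

Section 2 states and proves the main results. Section 3 discusses the hypotheses, and Sect. 4 shows by examples that each exceptional case in the main theorem occurs.

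## 2 The Algorithm and Its Asymptotic Analysis

### 2.1 Preliminaries, Hypotheses and Main Results

Let $\Phi$ and $\Psi$ be convex differentiable functions on a real Hilbert space $H$, whose gradients have Lipschitz constants $L_\Phi$ and $L_\Psi$. Suppose $\min\Psi=0$ and write $C=\operatorname{argmin}(\Psi)$. Given $\beta_n>0$, set $\Omega_n=\Phi+\beta_n\Psi$ and $L_n=L_\Phi+\beta_nL_\Psi$. Starting from any $x^1\in H$, we consider
$$\text{(E)}\qquad x^{n+1}=x^n-\lambda_n\nabla\Omega_n(x^n),\qquad \lambda_n\in\operatorname*{argmin}_{\lambda\ge0}\Omega_n\big(x^n-\lambda\nabla\Omega_n(x^n)\big).$$
Our hypotheses are the following:

**H₁:** $\Phi$ is strongly convex with parameter $m>0$.

**H₂:** $C$ has nonempty interior, and $\Psi\ge\frac a2\operatorname{dist}(\cdot,C)^2$ for some $a\in(0,L_\Psi]$.

**H₃:** $\beta_n\to\infty$, and $\varepsilon_n:=\beta_{n+1}/\beta_n-1$ is nonincreasing, with limit $\varepsilon<a/(16L_\Psi)$.

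We denote by $\bar x$ the minimizer of $\Phi$ on $C$. Hypothesis H₃ implies that $\varepsilon_n>0$ and $\sum\varepsilon_{2n}=\sum\varepsilon_{2n+1}=\infty$.

A point $x\in\partial C$ is *regular* if, for some $\varrho>0$, every $b\in\partial C$ near $x$ belongs to a closed ball of radius $\varrho$ contained in $C$. In that case $C$ has a unique unit outer normal $\nu(b)$ at $b$, and the ball is centered at $b-\varrho\nu(b)$. The other boundary points are *singular*. A *tangency point* is a regular point $x$ with $\nabla\Phi(x)\neq0$ and $\langle\nabla\Phi(x),\nu(x)\rangle=0$.

**Theorem 2.1** *Assume H₁–H₃ and let $(x^n)$ satisfy* (E). *Then $\operatorname{dist}(x^n,C)=o(\beta_n^{-1/2})$ and $(x^n)$ converges strongly to some $x^\infty\in C$. If $x^\infty\ne\bar x$, then $\sum1/\beta_n<\infty$, $x^\infty\in\partial C$, and one of the following holds:*

(i) *$x^\infty$ is singular;*

(ii) *$x^\infty$ is a tangency point;*

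(iii) *$\varepsilon>0$ and $\Phi(x^\infty)-\Phi(\bar x)\le\frac{\varepsilon}{2m}\|\nabla\Phi(x^\infty)\|^2$.*

In particular, if $\varepsilon=0$ and there are no singular or tangency points, then $x^n\to\bar x$. In two basic situations tangency points are harmless.

**Theorem 2.2** *Assume H₁–H₃ with $\varepsilon=0$. Every sequence satisfying* (E) *converges strongly to $\bar x$ in each of these cases:*

(a) *$\Psi(x)=\frac12[\langle\nu,x\rangle-b]_+^2$ for a unit vector $\nu$ and some $b\in\mathbf R$;*

(b) *$\Phi(x)=\frac12\|x-z\|^2$ for some $z\in H$, and every point of $\partial C$ is regular.*

**Theorem 2.3** *Assume H₁–H₃ with $\varepsilon=0$ and $\sum1/\beta_n<\infty$. Suppose that $\nabla\Phi(\bar x)\ne0$, that $\bar x$ is regular, and that $(x^n)$ satisfies* (E) *and converges to $\bar x$. Then there is a constant $K$ such that, for all large $k$,*
$$\Phi(x^n)-\Phi(\bar x)\le K\Big(\varepsilon_k+\sum_{j\ge k}\frac1{\beta_j}\Big)\qquad\text{whenever }\beta_n\ge2\beta_k .$$
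*In particular, if $\beta_n=n^q$ with $q\ge2$, then $|\Phi(x^n)-\Phi(\bar x)|=O(1/n)$ and $\operatorname{dist}(x^n,C)=o(n^{-q/2})$.*

### 2.2 Convergence

For the rest of Sect. 2, H₁–H₃ hold and $(x^n)$ satisfies (E). The letter $K$ stands for positive constants that do not depend on $n$ and may change from line to line. Write
$$u_n=\nabla\Phi(x^n),\qquad g_n=\nabla\Omega_n(x^n),\qquad h_n=\nabla\Omega_{n-1}(x^n),$$
$$\ell_n=\|x^{n+1}-x^n\|,\qquad r_n=\operatorname{dist}(x^n,C),\qquad D_n=\Omega_n(x^n)-\Omega_n(x^{n+1}).$$
The line search gives
$$\langle g_n,h_{n+1}\rangle=0,\qquad D_n\ge\frac{\|g_n\|^2}{2L_n},\qquad D_n\ge\frac m2\ell_n^2. \tag{1}$$
The second relation follows by comparison with the step size $1/L_n$, and the third from the first and strong convexity.

**Lemma 2.1** *Let $x\in H$.*

(i) *$\frac m2\|x-\bar x\|^2\le\Phi(x)-\Phi(\bar x)+\|\nabla\Phi(\bar x)\|\operatorname{dist}(x,C)$.*

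(ii) *If a unit vector $v$ satisfies $\langle v,x-\bar x\rangle\ge0$ and makes an angle $\omega\ge\pi/2$ with $\nabla\Phi(x)\neq0$, then $\Phi(x)-\Phi(\bar x)\le\frac1{2m}\|\nabla\Phi(x)\|^2\sin^2\omega$.*

(iii) *If $\Phi\le\Phi(x^n)$ on a closed ball $B(z,\kappa)\subset C$, then*
$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2-2\kappa\ell_n+\ell_n^2 .$$

*Proof* For (i), combine strong convexity with $\langle\nabla\Phi(\bar x),P_Cx-\bar x\rangle\ge0$, where $P_C$ is the projection onto $C$. For (ii), set $t=-\langle\nabla\Phi(x),v\rangle\ge0$ and note that
$$\Phi(x)-\Phi(\bar x)\le\langle\nabla\Phi(x)+tv,x-\bar x\rangle-\frac m2\|x-\bar x\|^2\le\frac{\|\nabla\Phi(x)+tv\|^2}{2m}.$$
In (iii), convexity gives $\langle g_n,x^n-w\rangle\ge\Omega_n(x^n)-\Phi(w)\ge0$ for all $w\in B(z,\kappa)$. Hence $\langle g_n,x^n-z\rangle\ge\kappa\|g_n\|$, and it remains to expand $\|x^n-\lambda_ng_n-z\|^2$. □

Part (iii) is the classical device for bounding the length of a Fejér monotone sequence; see [13, Chap. 5].

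**Proposition 2.1** *The sequence $(x^n)$ is bounded, $\sum D_n<\infty$, and*
$$r_n+\beta_n\Psi(x^n)\le K(D_n+1/\beta_n). \tag{2}$$
*Moreover, there is $K_0>0$ such that $\Delta_n:=\Omega_{n-1}(x^n)-\Phi(\bar x)+K_0/\beta_{n-1}$ satisfies*
$$\Delta_{n+1}+\tfrac12D_n\le\Delta_n\qquad\text{for all large }n. \tag{3}$$

*Proof* Convexity and H₂ give $\frac a2r_n^2\le\Psi(x^n)\le\|\nabla\Psi(x^n)\|r_n$. Since $\beta_n\nabla\Psi(x^n)=g_n-u_n$, we obtain
$$r_n\le\frac{2\|g_n-u_n\|}{a\beta_n},\qquad \Psi(x^n)\le\frac{4(\|g_n\|^2+\|u_n\|^2)}{a\beta_n^2}. \tag{4}$$
Let $V_n=\Omega_{n-1}(x^n)-\min_H\Phi\geq0$, so that $\|u_n\|^2\le2L_\Phi V_n$. By (1) and (4),
$$V_{n+1}-V_n+D_n=(\beta_n-\beta_{n-1})\Psi(x^n)\le\frac{8\varepsilon_{n-1}L_n}{a\beta_n}D_n+\frac{8L_\Phi}{a}\Big(\frac1{\beta_{n-1}}-\frac1{\beta_n}\Big)V_n .$$
On the right, the coefficient of $D_n$ is eventually below $1/2$ by H₃, and the coefficient of $V_n$ is summable. Thus $(V_n)$ is bounded, and so are $(x^n)$ and $(u_n)$. This yields (3) and $\sum D_n<\infty$. Finally, (4) gives $r_n+\beta_n\Psi(x^n)\le K(1+\|g_n\|^2)/\beta_n$, which implies (2) by (1). □

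**Proposition 2.2** *We have $r_n=o(\beta_n^{-1/2})$, and $(x^n)$ converges strongly to some $x^\infty\in C$. If $x^\infty\neq\bar x$, then $x^\infty\in\partial C$, $\nabla\Phi(x^\infty)\ne0$, $\liminf\|g_n\|>0$, and*
$$\sum_{n\ge1}(\ell_n+r_n+1/\beta_n)<\infty. \tag{5}$$

*Proof* By (2), $\beta_n\Psi(x^n)\to0$, whence $r_n=o(\beta_n^{-1/2})$. By (3), $\Phi(x^n)$ has a limit. If this limit is at most $\Phi(\bar x)$, Lemma 2.1(i) gives $x^n\to\bar x$.

Suppose it is larger. The interior of $C$ is dense in $C$, so one fixed ball satisfies the assumption of Lemma 2.1(iii) for all large $n$. Since $\ell_n\to0$ by (1), we get $\sum\ell_n<\infty$. Hence $x^n\to x^\infty\in C\setminus\{\bar x\}$, and $\nabla\Phi(x^\infty)\ne0$.

The inequality $\|g_n\|\,\|x^n-\bar x\|\ge\Phi(x^n)-\Phi(\bar x)$ shows that $\liminf\|g_n\|>0$. Then (1) gives $\sum1/\beta_n<\infty$, and (2) gives $\sum r_n<\infty$. If $x^\infty$ were interior to $C$, both $g_n$ and $h_{n+1}$ would tend to $\nabla\Phi(x^\infty)$, contradicting their orthogonality. □

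We now describe the zigzag. In the next two lemmas we assume that **$x^\infty$ is regular and $u:=\nabla\Phi(x^\infty)\ne0$**, allowing $x^\infty=\bar x$. We write $\nu=\nu(x^\infty)$ and consider only large indices.

Call $n$ *outer* if $x^n\notin C$, and *inner* otherwise. For outer $n$, set $\nu_n=\nabla\Psi(x^n)/\|\nabla\Psi(x^n)\|$. By convexity, $\langle\nu_n,x^n-w\rangle\ge0$ for all $w\in C$.

**Lemma 2.2** *If $n$ is outer, then $\|\nu_n-\nu\|\le K(\|x^n-x^\infty\|+\sqrt{r_n})$. If $n+1$ is outer as well, then $\|\nu_n-\nu_{n+1}\|^2\le K(\ell_n^2+r_n+r_{n+1})$.*

*Proof* Let $b\in\partial C$ be near $x^\infty$. Let $x\in H$ and a unit vector $v$ satisfy $\langle v,x-w\rangle\ge0$ for all $w\in C$. The choice $w=b-\varrho\nu(b)+\varrho v$ gives
$$\tfrac\varrho2\|v-\nu(b)\|^2\le\langle v,x-b\rangle .$$
With $(v,x,b)=(\nu_n,x^n,P_Cx^n)$, this yields $\|\nu_n-\nu(P_Cx^n)\|^2\le2r_n/\varrho$. Taking $(v,x)=(\nu(b'),b')$, exchanging $b$ and $b'$ and adding, we get $\|\nu(b)-\nu(b')\|\le\|b-b'\|/\varrho$. Both claims follow because $P_C$ is nonexpansive. □

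Let $\alpha_n$ and $\alpha_n'$ be the angles that $g_n$ and $h_n$ make with $u_n$, and set $\theta_n=\alpha_n-\alpha_n'$. Thus $\theta_n$ is the rotation of the gradient caused by the update of the penalization parameter. For inner $n$, all three angles vanish.

For outer $n$, let $\omega_n$ be the angle between $u_n$ and $\nu_n$. We call $n$ *admissible* if it is inner or if $0<\omega_n<\pi$. In the latter case $g_n,h_n\neq0$ and $0<\alpha_n'<\alpha_n<\omega_n$.

**Lemma 2.3** *If $n$ is admissible and outer, then*
$$\sin\omega_n\sin\theta_n=\varepsilon_{n-1}\sin\alpha_n'\sin(\omega_n-\alpha_n). \tag{6}$$
*If $n$ and $n+1$ are admissible, there is a sign $s_n\in\{-1,1\}$ such that*
$$\alpha'_{n+1}=\alpha_n+s_n\frac\pi2+d_n,\qquad |d_n|\le K\ell_n+\gamma_n\sin\alpha_n\sin\alpha'_{n+1}. \tag{7}$$
*Here $0\le\gamma_n\le K(\ell_n^2+r_n+r_{n+1})/\sin^2\omega_n$ if both indices are outer, and $\gamma_n=0$ otherwise.*

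*Proof* For outer $n$, write $h_n=u_n+\mu_n\nu_n$, so that $g_n=u_n+(1+\varepsilon_{n-1})\mu_n\nu_n$. The law of sines gives
$$\mu_n\sin(\omega_n-\alpha'_n)=\|u_n\|\sin\alpha_n',\qquad(1+\varepsilon_{n-1})\mu_n\sin(\omega_n-\alpha_n)=\|u_n\|\sin\alpha_n. \tag{8}$$
Eliminating $\mu_n$, we obtain (6) from the identity
$$\sin\alpha\sin(\omega-\alpha')-\sin\alpha'\sin(\omega-\alpha)=\sin\omega\sin(\alpha-\alpha').$$

Next, let $e_n=u_n/\|u_n\|$, so that $\|e_n-e_{n+1}\|\le K\ell_n$. Set $f_n=(\nu_n-\langle\nu_n,e_n\rangle e_n)/\sin\omega_n$ for outer $n$, and $f_n=0$ for inner $n$. By (1),
$$\langle\cos\alpha_n\,e_n+\sin\alpha_n\,f_n,\ \cos\alpha_{n+1}'\,e_{n+1}+\sin\alpha'_{n+1}\,f_{n+1}\rangle=0 .$$
Each of $1-\langle e_n,e_{n+1}\rangle$, $|\langle e_n,f_{n+1}\rangle|$ and $|\langle f_n,e_{n+1}\rangle|$ is at most $\|e_n-e_{n+1}\|$. Define $\gamma_n=\|f_n-f_{n+1}\|^2$ if both indices are outer, and $\gamma_n=0$ otherwise. Expanding the inner product gives
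$$|\cos(\alpha'_{n+1}-\alpha_n)|\le3\|e_n-e_{n+1}\|+\tfrac12\gamma_n\sin\alpha_n\sin\alpha'_{n+1}.$$
This implies (7), since $\big||t|-\frac\pi2\big|\le\frac\pi2|\cos t|$ for $|t|\le\pi$. Finally, when both indices are outer,
$$\|f_n-f_{n+1}\|\le\frac{2\big(\|\nu_n-\nu_{n+1}\|+2\|e_n-e_{n+1}\|\big)}{\sin\omega_n},$$
and Lemma 2.2 gives the bound on $\gamma_n$. □

For three consecutive admissible indices, (7) yields
$$\alpha'_{n+2}=\alpha_n+(s_n+s_{n+1})\frac\pi2+\theta_{n+1}+d_n+d_{n+1}. \tag{9}$$
When the two signs are opposite, the rotations add up:
$$\alpha_{n+2}-\alpha_n=\theta_{n+1}+\theta_{n+2}+d_n+d_{n+1}. \tag{10}$$

**Proposition 2.3** *Let $x^\infty\ne\bar x$ be regular, and let $\omega$ be the angle between $u$ and $\nu$. Then $\pi/2\le\omega<\pi$. If $\sin^2\omega>\varepsilon$, then $\omega=\pi/2$, and the angles $\alpha_n,\alpha_n'$ tend to $0$ along the indices of one parity and to $\pi/2$ along the others.*

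*Proof* If $\omega=\pi$, then $x^\infty$ is optimal, which is excluded. By Lemma 2.2, $\nu_n\to\nu$ and $\omega_n\to\omega$ along the outer indices. If $\omega<\pi/2$, all inner products among $u_n,u_{n+1},\nu_n,\nu_{n+1}$ are eventually positive, whenever defined. Then $\langle g_n,h_{n+1}\rangle>0$, contrary to (1).

So $\pi/2\le\omega<\pi$. All large indices are admissible, $\limsup\alpha_n\le\omega$, and $\sum|d_n|<\infty$ by (5) and (7).

Assume $\sin^2\omega>\varepsilon$. By (6), any cluster point $\theta$ of $(\theta_n)$ satisfies $\sin\theta\le\varepsilon/\sin\omega<\sin\omega$. Since $0\le\theta\le\omega$, this forces $\theta<\pi-\omega$.

It follows that the signs $s_n$ eventually alternate. Indeed, by (9), two consecutive positive signs give $\alpha'_{n+2}\ge\pi+o(1)$. Two consecutive negative signs give $\alpha'_{n+2}\le\omega-\pi+\theta_{n+1}+o(1)$. Both are impossible for large $n$.

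Hence (10) holds for all large $n$. Since $(\alpha_n)$ is bounded and $\theta_n\ge0$, we conclude that $\sum\theta_n<\infty$ and that $(\alpha_{2n})$ and $(\alpha_{2n+1})$ converge. The angles $\alpha_n'$ have the same two limits. These lie in $[0,\omega]$ and differ by $\pi/2$.

If one limit belonged to $(0,\omega)$, then (6) would give $\theta_n\ge\varepsilon_{n-1}/K$ for all large $n$ of the corresponding parity. This contradicts $\sum\theta_n<\infty$. The limits are therefore $0$ and $\omega$, and so $\omega=\pi/2$. □

*Proof of Theorem 2.1* By Proposition 2.2, it remains to consider a regular limit $x^\infty\ne\bar x$. If $\sin^2\omega>\varepsilon$, Proposition 2.3 gives (ii). Otherwise $0<\sin^2\omega\le\varepsilon$, and Lemma 2.1(ii) with $v=\nu$ gives (iii). □

*Proof of Theorem 2.2* Suppose $x^\infty\ne\bar x$. In both cases $x^\infty$ is regular, and the last statement of Proposition 2.3 applies. Call $n$ *low* or *high* according as the limit along its parity is $0$ or $\pi/2$. All indices below are large.

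(a) Here $\nu_n=\nu$. Set $A_n=\langle g_n,\nu\rangle$ and $A_n'=\langle h_n,\nu\rangle$, and let $Q$ be the projection onto $\nu^\perp$. Then $A'_n\le A_n$ and
$$A_nA'_{n+1}=-c_n,\qquad\text{where } c_n:=\langle Qu_n,Qu_{n+1}\rangle\to\|u\|^2>0 .$$
By (8), $\mu_n\to\infty$ along the high indices, and hence so do $A_n'$ and $A_n$. If $n$ is high, it follows that $A'_{n+1}\le A_{n+1}<0$, and therefore
$$A'_{n+2}=\frac{c_{n+1}}{|A_{n+1}|}\ge\frac{c_{n+1}}{|A'_{n+1}|}=\frac{c_{n+1}}{c_n}A_n .$$
Since $\langle u_{n+1},\nu\rangle\le A_{n+1}<0$, we also have $\langle u_{n+2},\nu\rangle\le L_\Phi\ell_{n+1}$. Using $A_n\ge1$ and $|c_{n+1}-c_n|\le K(\ell_n+\ell_{n+1})$, we get
$$A_{n+2}=(1+\varepsilon_{n+1})A'_{n+2}-\varepsilon_{n+1}\langle u_{n+2},\nu\rangle\ge(1+\varepsilon_{n+1})\big(1-K(\ell_n+\ell_{n+1})\big)A_n .$$
By H₃, $(1+\varepsilon_{n+1})^2\ge\beta_{n+3}/\beta_{n+1}$. In view of (5), $A_n^2/\beta_{n+1}$ stays bounded away from zero along the high indices. But $A_n^2/\beta_{n+1}\le KD_n\to0$ by (1), a contradiction.

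(b) Here $u_{n+1}=u_n-\lambda_ng_n$, and $\lambda_n=\ell_n/\|g_n\|\to0$. Let $\tilde\alpha_n$ be the angle between $u_{n+1}$ and $g_n$. Subtracting $\lambda_ng_n$ from $u_n$ cannot decrease its angle with $g_n$. Hence $\tilde\alpha_n\ge\alpha_n$, and $\tilde\alpha_n-\alpha_n\to0$.

Since $(1-\lambda_n)g_n=u_{n+1}+\beta_n\nabla\Psi(x^n)$, the orthogonality in (1) reads
$$\cos\tilde\alpha_n\cos\alpha'_{n+1}+\kappa_n\sin\tilde\alpha_n\sin\alpha'_{n+1}=0 .$$
If $n$ and $n+1$ are outer, $\kappa_n$ is the cosine of the angle between the projections of $\nu_n$ and $\nu_{n+1}$ onto $u_{n+1}^\perp$, so that $0\le1-\kappa_n\le K\|\nu_n-\nu_{n+1}\|^2$. Otherwise one of the sines vanishes and we take $\kappa_n=1$. Lemma 2.2 and (5) give $\sum(1-\kappa_n)<\infty$.

For low $n$ we have $\theta_{n+1}>0$, and so
$$\tan\alpha_{n+2}\ge\kappa_{n+1}\tan\alpha'_{n+2}=-\cot\tilde\alpha_{n+1}>-\cot\alpha'_{n+1}=\kappa_n\tan\tilde\alpha_n\ge\kappa_n\tan\alpha_n .$$
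Thus, along the low indices, $\tan\alpha_n$ is eventually positive and bounded away from zero. This contradicts $\alpha_n\to0$. □

### 2.3 Rate of Convergence

We work under the assumptions of Theorem 2.3 and write $T_k=\varepsilon_k+\sum_{j\ge k}1/\beta_j$. Now $u=-\|u\|\nu$, and $\Delta_n$ eventually decreases to $0$. The next lemma is a quantitative form of Proposition 2.3.

**Lemma 2.4** *There are $c\in(0,1)$ and $K>0$ with the following property. Let $N$ be large, suppose $\eta:=\Delta_N\ge T_N/c$, and let $M>N$ be the first index with $\Delta_M<(1-c)\eta$. Then $\log(\beta_M/\beta_N)\le K\sqrt\eta$.*

*Proof* The constants $K$ below do not depend on $c$, $N$ or $M$. We take $c$ small and then $N$ large, so that $\eta$ is small. Let $I=\{N,\dots,M-2\}$.

*Step 1: position of the iterates.* By (1)–(3) and $T_N\le c\eta$,
$$\sum_{n\in I}\big(\ell_n^2+r_n+\beta_n\Psi(x^n)+1/\beta_{n-1}\big)\le Kc\eta. \tag{11}$$
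For small $c$ and all $n\in I$, this gives $\eta/2\le\Phi(x^n)-\Phi(\bar x)\le\eta$. Lemma 2.1(i) then gives $\|x^n-\bar x\|^2\le K\eta$. For outer $n\in I$,
$$\sqrt\eta/K\le\sin\omega_n\le\pi-\omega_n\le K\sqrt\eta, \tag{12}$$
where the upper bound comes from Lemma 2.2 and the lower bound from Lemma 2.1(ii). In particular, every index in $I$ is admissible.

*Step 2: size of the errors.* For $\kappa\le\varrho$, the ball $B(\bar x-\kappa\nu,\kappa)$ lies in $C$, and $\Phi\le\Phi(\bar x)+K\kappa$ on it. So Lemma 2.1(iii) applies throughout $I$, with $\kappa$ a fixed multiple of $\eta$. Summation gives $\sum_{n\in I}\ell_n\le K\eta/\kappa\le K$. Summing over the $n$ with $n,n+1\in I$, we deduce from (7), (11) and (12) that
$$\sum\gamma_n\le Kc,\qquad\sum|d_n|\le K .$$
Each of these $n$ also satisfies $\ell_n\le K\sqrt{c\eta}$ and $|d_n|\le K\sqrt c$.

For outer $n\in I\setminus\{N\}$, (6) and (12) give $\sin\theta_n\le Kc\sqrt\eta$. For small $c$ this is less than $\sin\omega_n$. As $\theta_n\le\omega_n$, we get $\theta_n<\pi-\omega_n\le\pi/2$, and hence $\theta_n\le Kc\sqrt\eta$.

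*Step 3: the signs alternate.* Suppose that $n,n+2\in I$ and $s_n=s_{n+1}$. Let $(A,B)=(\alpha_n,\alpha'_{n+2})$ if the signs are positive, and $(A,B)=(\alpha'_{n+2},\alpha_n)$ if they are negative. For small $c$ we have $\gamma_n,\gamma_{n+1}\le1/2$. By (9) and (7),
$$A+\pi-B\le\theta_{n+1}+|d_n|+|d_{n+1}|\le K\sqrt{c\eta}+\tfrac12(\sin A+\sin B).$$
Since $\sin A+\sin B\le A+\pi-B$, it follows that $\pi-B\le K\sqrt{c\eta}$. In particular $B>0$, so $B$ belongs to an outer index, and (12) gives $\pi-B\ge\sqrt\eta/K$. For small $c$ this is a contradiction.

*Step 4: counting the rotations.* We may now sum (10) to obtain
$$\sum_{n=N}^{M-4}(\theta_{n+1}+\theta_{n+2})\le K .$$
For each $n$ in this sum, $|\alpha'_{n+2}-\alpha'_{n+1}|$ is within $K\sqrt c$ of $\pi/2$. So some $j\in\{n+1,n+2\}$ satisfies $\sin\alpha'_j\ge1/2$. This index is outer. Also $\sin(\omega_j-\alpha_j)\ge1/4$, because $\omega_j-\alpha_j$ is within $K\sqrt\eta$ of $\pi-\alpha'_j$.

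By (6) and (12), $\theta_j\ge\varepsilon_{n+1}/(K\sqrt\eta)$. Hence $\sum_{n=N+1}^{M-3}\varepsilon_n\le K\sqrt\eta$. The sum $\sum_{n=N}^{M-1}\varepsilon_n$, which dominates $\log(\beta_M/\beta_N)$, has at most three further terms, each bounded by $c\eta$. □

*Proof of Theorem 2.3* Let $k$ be large and set $N_0=k$. As long as $\Delta_{N_j}\ge T_k/c$, apply Lemma 2.4 with $N=N_j$ and set $N_{j+1}=M$. This is allowed because $(T_n)$ is nonincreasing.

Since $\Delta_{N_j}\le(1-c)^j\Delta_k$, the process stops at an index $N_J$ with $\Delta_{N_J}<T_k/c$. For large $k$,
$$\log\frac{\beta_{N_J}}{\beta_k}\le\frac{K\sqrt{\Delta_k}}{1-\sqrt{1-c}}<\log2 .$$
If $\beta_n\ge2\beta_k$, then $n>N_J$, and so $\Phi(x^n)-\Phi(\bar x)\le\Delta_n<T_k/c$.

For $\beta_n=n^q$ with $q\ge2$, take $k=\lfloor n/2\rfloor$, so that $T_k=O(1/n)$. The lower bound $\Phi(x^n)-\Phi(\bar x)\ge-\|u\|r_n$ from Lemma 2.1(i) completes the proof. □

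## 3 Implementation Issues

### 3.1 Checking the Hypotheses

Hypothesis H₃ holds with $\varepsilon=0$ for $\beta_n=n^q$ with any $q>0$, and for $\beta_n=\exp(n^s)$ with $0<s<1$. These choices use no constants of the problem. Under the assumptions of Theorem 2.3, the second one gives an objective error $O(n^{s-1})$ and an infeasibility $o(\exp(-n^s/2))$.

If $C$ is closed and convex with nonempty interior, then $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$ satisfies H₂ with $a=L_\Psi=1$. For this penalty, Theorem 2.1 also covers $\beta_n=(1+\varepsilon)^n$ with $0<\varepsilon<1/16$.

Regarding regularity, let $C=\{g\le0\}$, where $g$ is convex, takes a negative value and has an $L$-Lipschitz gradient. At $b\in\partial C$ we have $\nabla g(b)\ne0$, and $C$ contains the ball with center $b-\nabla g(b)/L$ and radius $\|\nabla g(b)\|/L$. Hence every boundary point is regular. With finitely many such inequalities, every point at which exactly one is active is regular.

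### 3.2 Strong Convexity and Exactness

Hypothesis H₁ cannot simply be dropped from Theorem 2.1. Even without constraints, steepest descent with exact line search may generate a nonconvergent sequence for a smooth coercive convex function on the plane [14].

Our proofs use the exact orthogonality in (1), and we make no claim about inexact searches. When $\Phi$ is quadratic and $\Psi$ is as in Theorem 2.2(a), the exact step has a closed form, since $\Omega_n$ has at most two quadratic pieces along a line.

## 4 Examples

Each alternative of Theorem 2.1 occurs for an open set of starting points. The auxiliary notation in this section is local.

### 4.1 A Model Problem

On $\mathbf R^J\times\mathbf R$, with $\mathbf 1=(1,\dots,1)$, let
$$\Phi(\xi,y)=\tfrac12\|\xi-\mathbf 1\|^2+\tfrac12y^2,\qquad\Psi(\xi,y)=\tfrac12\sum_{j=1}^J[\xi_j]_+^2 .$$
The solution is the origin. For any step sizes, $y_{n+1}=(1-\lambda_n)y_n$. If $\beta_n>1$, $\sum1/\beta_n<\infty$ and $y_1\ne0$, the usual steps $\lambda_n\le2/L_n$ therefore fail to solve the problem. For $J=1$ and $\beta_n$ as in Theorem 2.2, exact steps succeed.

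Set $b_n=1+\beta_n$, $\eta_n=\varepsilon_n\beta_n/b_n$ and $w_n=(b_n\xi^n-\mathbf 1)/y_n$. Where $\xi$ has positive coordinates, $\Omega_n$ is quadratic. Direct computation gives
$$\lambda_n=\frac{1+\|w_n\|^2}{1+b_n\|w_n\|^2},\qquad b_n\xi^{n+1}=\mathbf 1-\frac{y_{n+1}w_n}{\|w_n\|^2},\qquad w_{n+1}=\frac{\eta_n}{y_{n+1}}\mathbf 1-(1+\eta_n)\frac{w_n}{\|w_n\|^2}. \tag{13}$$
These formulas describe (E) whenever $y_n\neq0$, $w_n\ne0$, and both $\xi^n$ and the resulting $\xi^{n+1}$ have positive coordinates.

### 4.2 Geometric Growth

Take $J=1$ and $\beta_n=(1+\varepsilon)^n$ with any $\varepsilon>0$, so that $\eta_n\ge\varepsilon/2$. Start with $0<y_1<\varepsilon/(4+\varepsilon)$ and $w_1>1$.

If $w_n\ge1$ and $0<y_n\le y_1$, then (13) gives $\lambda_n\le2/(2+\beta_n)$, $0<y_{n+1}<y_n$, $\xi^{n+1}>0$ and
$$w_{n+1}\ge-1+\eta_n(1/y_1-1)\ge1 .$$
By induction $\sum\lambda_n<\infty$, so $\lim y_n>0$. The limit is regular, is not a tangency point, and is not optimal. Thus the condition $\varepsilon=0$ in Theorem 2.2 cannot be weakened to any positive bound on $\varepsilon$.

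### 4.3 Stalling on an Edge

Take $J=2$. Let $(\beta_n)$ satisfy H₃ with $\varepsilon_1\le\delta$ and $\sum1/\beta_n\le\delta$, where $\delta$ is a small absolute constant. Any sequence satisfying H₃ with $\varepsilon=0$ and $\sum1/\beta_n<\infty$ has this property once finitely many terms are removed.

Identify $\mathbf R^2$ isometrically with $\mathbf C$ so that $\mathbf 1$ becomes $\sqrt2$. Let $\zeta_n$ be whichever of $w_n$ and $\overline{w_n}$ lies in the upper half-plane. Then (13) reads
$$\zeta_{n+1}=c_n-\frac{1+\eta_n}{\zeta_n},\qquad c_n=\frac{\sqrt2\,\eta_n}{y_{n+1}} .$$
This map is an isometry for the hyperbolic distance $d$. For small $c_n$ it fixes $\zeta_n^*=c_n/2+i\sqrt{1+\eta_n-c_n^2/4}$.

Start with $1/5<y_1<1/4$ and $d(\zeta_1,i)<1/4$. Suppose that $d(\zeta_k,i)\le1/2$ for $k\le n$. For these $k$ we have $1/2\le\|w_k\|\le2$ and $\lambda_k\le5/\beta_k$, and so $1/8\le y_{k+1}\le y_k$ when $\delta$ is small. Both $b_k\xi^k$ and $b_k\xi^{k+1}$ are within $1/2$ of $\mathbf 1$, so (13) applies.

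The sequences $(\eta_k)_{k\le n}$ and $(c_k)_{k\le n}$ are products of $(\varepsilon_k)$ with bounded monotone sequences. Their size and total variation are therefore $O(\delta)$, uniformly in $n$. Consequently,
$$d(\zeta_{n+1},i)\le d(\zeta_1,\zeta_1^*)+\sum_{k<n}d(\zeta_k^*,\zeta^*_{k+1})+d(\zeta_n^*,i)\le\tfrac14+O(\delta)\le\tfrac12 .$$
By induction $y_n\ge1/8$ for all $n$, and the iterates converge to a non-optimal point of the edge $\{\xi=0\}$. With two active constraints, slow control thus cannot be dispensed with.

### 4.4 Stalling at a Tangency Point

Let $C$ be the unit disc in $\mathbf R^2$ and $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$. With $k=1/50$, take
$$\Phi(x)=-x_2+(1+k)(x_1-1)x_2+(x_1-1)^2+x_2^2,\qquad\beta_n=(n+n_0)^{12}.$$
Hypotheses H₁–H₃ hold with $\varepsilon=0$. We fix $n_0$ large. The asymptotic notation below refers to $n_0\to\infty$ and is uniform in $n$. In particular, $\varepsilon_n\sim12\beta_n^{-1/12}$.

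Write $x=(1+r)\nu$ with $\nu=(\cos t,\sin t)$, and let $\tau=(-\sin t,\cos t)$. Near $(1,0)$,
$$-\nabla\Phi=p\nu+y\tau,\qquad p=-kt+O(t^2+|r|),\qquad y=1+O(|t|+|r|).$$
Describe the direction of a line, at each of its points, as $\cos\sigma\,\tau-\sin\sigma\,\nu$ with $|\sigma|<\pi/2$. Along the line, $t$ increases while $t+\sigma$ and $(1+r)\cos\sigma$ stay constant. The derivative of $\Phi+\beta\Psi$ along the line is
$$-y\cos\sigma-(\beta[r]_+-p)\sin\sigma. \tag{14}$$
The search line leaves $x^n$ with an angle $\sigma_n$ given by $\tan\sigma_n=(\beta_n[r_n]_+-p)/y$.

We claim that the conditions
$$0<\beta_nr_n<1,\qquad-2\beta_1^{-1/6}<t_n<-\beta_n^{-1/6},\qquad-\tfrac k2|t_n|<\sigma_n<3k\varepsilon_n|t_n| \tag{15}$$
pass from $n$ to $n+2$. For $n=1$ they define a nonempty open set. Assume (15), and put $T=|t_n|$ and $\delta=2\beta_n^{-1/3}$, so that $\delta=o(\varepsilon_nT)$.

*First step.* Follow the search line until $\sigma=-|\sigma_n|-\delta$. On this segment $t$ increases by at most $6k\varepsilon_nT+\delta$ and $|r|=O(T^2)$. Hence $p\sim kT$ and $y\sim1$.

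The derivative (14) is negative initially and wherever $\sigma\ge0$. At the end of the segment $r\ge\delta^2/2$, so (14) is at least
$$-y+(\beta_n\delta^2/2-p)\sin\delta=3+o(1).$$
Thus $x^{n+1}$ lies on the segment, at a point where $\sigma=-\varphi$ with
$$0<\varphi\le\tfrac k2T+\delta,\qquad\beta_nr_{n+1}-p=y\cot\varphi .$$

*Second step.* On the next search line write $\sigma=\pi/2-\psi$. Since $p>0$, the initial value $\psi_0$ satisfies $\cot\psi_0\ge(1+\varepsilon_n)\cot\varphi$, and so $\psi_0\le(1-\varepsilon_n/2)\varphi$.

The quantity $(1+r)\sin\psi$ is constant. Before the line meets the circle, $\psi$ and $t$ therefore increase by $O(r_{n+1}\varphi)=O(1/\beta_n)$. On this part of the line,
$$\psi\le(1-\varepsilon_n/3)\tfrac k2T .$$
At the circle, (14) equals $p\cos\psi-y\sin\psi>0$. Hence $x^{n+2}$ comes before the circle, and there $\beta_{n+1}r_{n+2}=p-y\tan\psi\in(0,p)$. Since
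$$\tan\sigma_{n+2}=-\tan\psi+\varepsilon_{n+1}\beta_{n+1}r_{n+2}/y,$$
we obtain $-\psi<\sigma_{n+2}\le(1+o(1))k\varepsilon_nT$.

Over the two steps, $t_n<t_{n+2}\le t_n+7k\varepsilon_nT$, so $|t_{n+2}|\ge(1-\varepsilon_n/7)T$. As $\beta_{n+2}^{-1/6}\le(1-\varepsilon_n/4)\beta_n^{-1/6}$, all of (15) holds at $n+2$, which proves the claim.

The limit of $(x^n)$ lies on the arc $-2\beta_1^{-1/6}\le t\le0$. There $y\ne0$, so the limit is not optimal. By Theorem 2.1 it is a tangency point, namely $(1,0)$.

## 5 Concluding Remarks

We have analyzed the exact minimization rule suggested in [1], for strongly convex objectives and penalties that grow quadratically away from a set with nonempty interior. When $\beta_n\to\infty$ and $\beta_{n+1}/\beta_n$ decreases to $1$, only singular points and tangency points can stop the iterates short of the solution, and both sometimes do. For the quadratic penalization of a half-space, and for projections onto sets with regular boundary, the method converges from every starting point without slow control. We do not know whether the rate in Theorem 2.3 is sharp, what remains true of the objective values when $\Phi$ is merely convex, or how accurate the line search must be.
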